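# Asymptotic independence of spectra and entry permutations for Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint law of the eigenvalues of a GUE matrix and of its image under an entry permutation that commutes with the transpose. The two spectra always have the same empirical mean and variance. We show that, once these are normalized, the spectra are asymptotically independent, uniformly over all pairs of events, if and only if the largest proportion of entries on which the permutation agrees with a relabelling of the indices, transposed or not, tends to zero. When this proportion is only bounded away from one, we compute the asymptotic covariance of arbitrary bounded statistics of the normalized spectra. In that case the two largest eigenvalues converge to independent Tracy–Widom variables.

## 1. Introduction

Voiculescu [19] showed that independent GUE matrices are asymptotically free. It was found later that a single matrix can produce a free family. A GUE matrix $G_N$ is asymptotically free from its transpose [13], and Popa [14] extended this to a large class of entry permutations. Popa, Szpojankowski and Tseng [15] proved that for uniformly random permutations freeness persists at order $1/N$, and that for the transpose it does not. Terms of the kind produced by the transpose have since been described by real infinitesimal freeness [4, 9].

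These results say that the mixed traces of $G_N$ and a permuted copy imitate those of an independent pair. We ask whether the *eigenvalues* of the two matrices become independent in the classical sense. Freeness does not decide this, since $G_N$ and $G_N^\top$ have the same spectrum.

For a permutation $\sigma\in\mathcal S([N]^2)$ put $[A^\sigma]_{i,j}=[A]_{\sigma(i,j)}$. We call $\sigma$ *symmetric* if it commutes with $\top(i,j)=(j,i)$. Then $G_N^\sigma$ is again a GUE matrix, with the same trace and Hilbert–Schmidt norm as $G_N$. We remove these two constraints by passing to
$$X_N=\frac{G_N-\operatorname{tr}G_N}{\sqrt{\operatorname{tr}\,(G_N-\operatorname{tr}G_N)^2}},\qquad \operatorname{tr}=\tfrac1N\operatorname{Tr}.$$
A *spectral statistic* is any Borel function of the eigenvalues of $X_N$. It may depend on $N$ arbitrarily.

For a permutation $\alpha$ of $[N]$, the maps $(i,j)\mapsto(\alpha(i),\alpha(j))$ and $(i,j)\mapsto(\alpha(j),\alpha(i))$ preserve spectra, and we call them *trivial*. Let $d(\sigma)$ be the largest proportion of $[N]^2$ on which $\sigma$ agrees with a trivial permutation. For symmetric permutations we prove the following.

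- The spectra of $X_N$ and $X_N^{\sigma_N}$ are asymptotically independent, uniformly over all pairs of events, if and only if $d(\sigma_N)\to0$. For a fixed number of permutations, the pairwise condition gives joint independence (Theorem 4.1).
- If $\limsup d(\sigma_N)<1$, the covariance of any two uniformly bounded spectral statistics is given asymptotically by an explicit Mehler formula (Theorem 3.1). As a consequence, the largest eigenvalues of $G_N$ and $G_N^{\sigma_N}$ have independent Tracy–Widom limits (Theorem 4.2).
- Uniformly over all symmetric $\sigma$ and all spectral statistics with $|f|,|g|\le1$,
$$|\operatorname{Cov}(f(X_N),g(X_N^\sigma))|\le\max\{c_3(\sigma),c_4(\sigma)\}\sqrt{\operatorname{Var}f\,\operatorname{Var}g}+o(1).$$
Here $c_3$ and $c_4$ are normalized counts of the triangles and quadrilaterals that $\sigma$ maps to triangles and quadrilaterals. The constant is optimal (Corollary 3.5).

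Joint fluctuations of *linear* statistics are known for many correlated models; see [8, 17]. For local statistics, the closest results we know are those of Cipolloni, Erdős and Schröder [6], on two deformations of one Wigner matrix, and of Kolupaiev [12]. The latter proves independence in the bulk for two matrices whose entries have decaying correlations, provided that the matrices are not fully correlated. In our setting one matrix is a linear function of the other, there is no decay assumption, and the statistics are arbitrary.

The principle that nearly orthogonal eigenvectors decouple eigenvalues is used in [6]. We implement it through the semigroup covariance formula (see [5]) and invariant theory, without local laws. We do not obtain rates, and we do not prove convergence of the joint law in total variation.

Section 2 collects the combinatorial and analytic tools. Section 3 proves the Mehler formula, and Section 4 contains the independence results. Section 5 treats partial transposes and random permutations, including the non-symmetric uniform permutations of [15].

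## 2. Preliminaries

Throughout, $N\ge2$ ranges over an infinite set of integers and is usually omitted from the notation. The GUE matrix $G=(g_p)_{p\in[N]^2}$ is normalized by $\mathbb E[\overline{g_p}\,g_q]=\delta_{pq}/N$. We put $\langle A,B\rangle=\operatorname{Tr}(A^*B)$, and write $|A|$ for the corresponding norm and $\|A\|$ for the operator norm.

For symmetric $\sigma$, the map $O:A\mapsto A^\sigma$ is unitary on $M_N(\mathbb C)$, preserves Hermitian matrices and fixes $I$. We set $Y=OX=X^\sigma$.

### 2.1. Symmetric permutations and closed walks

For $k\ge3$ define
$$t_k(\sigma)=N^{-k}\,\big|\{(i,j)\in[N]^k\times[N]^k:\ \sigma(i_s,i_{s+1})=(j_s,j_{s+1})\text{ for all }s\in\mathbb Z_k\}\big|.$$
Since $i$ determines $j$, this is the proportion of closed walks of length $k$ that $\sigma$ maps, step by step, to closed walks. Put
$$c_k(\sigma)=t_k(\sigma)+t_k(\top\circ\sigma),\qquad \theta(\sigma)=\max\{c_3(\sigma),c_4(\sigma)\},$$
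and use the convention $c_2=1$. Note that $c_k(\sigma^{-1})=c_k(\sigma)$. The count $c_4$ also appears in the formula for the entangling power of a permutation [7].

**Lemma 2.1.** *For symmetric permutations the following hold.*

1. *$c_3\le\sqrt{2c_4}$, and $c_k\le c_4^{k/4}$ for $k\ge4$.*
2. *$d^4\le c_4\le32\,d+2/N$.*
3. *$\limsup d(\sigma_N)<1$ if and only if $\limsup\theta(\sigma_N)<1$.*

*Proof.* (1) Define a matrix indexed by $[N]^2$ by
$$T_{(i,j),(i',j')}=N^{-1}\mathbf 1\{\sigma(i,i')=(j,j')\}.$$
It is real symmetric, $\operatorname{Tr}T^2=1$, and $\operatorname{Tr}T^k=t_k$. Hence $t_3\le t_4^{1/2}$ and $t_k\le t_4^{k/4}$ for $k\ge4$. Add the same bounds for $\top\circ\sigma$.

(2) The set on which $\sigma$ agrees with a best trivial permutation is symmetric. Its indicator matrix has an eigenvalue at least $dN$, so the set contains at least $d^4N^4$ closed walks of length four. This proves the lower bound.

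For the upper bound, choose $(i_3,i_4)$ so that the set $S$ of pairs $(i_1,i_2)$ completing it to a walk counted by $t_4(\sigma)$ has at least $t_4N^2$ elements. Let $(j_3,j_4)=\sigma(i_3,i_4)$. For $(x,y)\in S$ we have
$$\sigma(i_4,x)=(j_4,\alpha(x)),\qquad \sigma(y,i_3)=(\beta(y),j_3),\qquad \sigma(x,y)=(\alpha(x),\beta(y)).$$
The first two equations define injective partial maps $\alpha$ and $\beta$.

Take independent uniform subsets $J_1,J_2\subset[N]$. Put $\gamma(x)=\alpha(x)$ if $x\in J_1$ and $\alpha(x)\in J_2$. Put $\gamma(y)=\beta(y)$ if $y\notin J_1$ and $\beta(y)\notin J_2$. Then $\gamma$ is injective and extends to a permutation of $[N]$.

If $(x,y)\in S$ and $x\neq y$, then $\alpha(x)\ne\beta(y)$, because $\sigma$ preserves the diagonal. So $\sigma(x,y)=(\gamma(x),\gamma(y))$ with probability at least $1/16$. It follows that $t_4(\sigma)\le16d+1/N$. The same bound holds for $\top\circ\sigma$.

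(3) One implication follows from (2). For the other, suppose that $c_k\ge1-o(1)$ along a subsequence, with $k=3$ or $4$. We show that $d\to1$ along it.

Call rows and columns of $[N]^2$ *lines*. For independent uniform $i,x,y$, the cells $\sigma(i,x)$ and $\sigma(i,y)$ share a row with probability at least $t_k(\sigma)$. They share a column with probability at least $t_k(\top\circ\sigma)$. Both happen only if $x=y$, so they share a line with probability $1-o(1)$.

Let $\ell_i$ be a line containing the largest proportion $p_i$ of the cells $\sigma(i,x)$, $x\in[N]$. Three distinct pairwise collinear cells lie on one line, which is determined by the first two. Therefore $N^{-1}\sum_ip_i\to1$.

Discard the $o(N)$ indices with $p_i\le1/2$. The remaining lines $\ell_i$ are distinct, since $\sigma$ is injective. By symmetry, $\sigma(i,j)\in\ell_i\cap\top\ell_j$ for all but $o(N^2)$ pairs.

If $\ell_i$ is a row and $\ell_j$ is a column, this forces $\ell_i=\top\ell_j$, which holds for at most $N$ pairs. Hence all but $o(N)$ of the lines are of the same kind. Let $\alpha(i)$ be the number of the line $\ell_i$ for these indices, and extend $\alpha$ to a permutation. Then $\sigma$ agrees with one of the two trivial permutations given by $\alpha$ outside $o(N^2)$ cells. ∎

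### 2.2. The heat semigroup on the sphere

We can write
$$G=\varrho X+(\operatorname{tr}G)I,\qquad G^\sigma=\varrho Y+(\operatorname{tr}G)I.\tag{2.1}$$
Here $X$ is independent of $(\varrho,\operatorname{tr}G)$ and is uniform on the sphere
$$\mathbb S=\{x=x^*:\ \operatorname{Tr}x=0,\ \operatorname{Tr}x^2=N\}.$$
The variables $\varrho-1$ and $\operatorname{tr}G$ are $O(1/N)$ in every $L^p$, $p<\infty$.

On $\mathbb S$ put $D=N^{-1/2}\nabla$, $L=N^{-1}\Delta$ and $P_s=e^{sL}$. The spectral gap of $L$ is $1-2/N^2\ge1/2$. The semigroup commutes with isometries of $\mathbb S$, in particular with $O$ and with unitary conjugations.

Let $f,g$ be square integrable functions on $\mathbb S$ with values in a separable real Hilbert space $\mathcal K$. Differentiating $\mathbb E\langle P_sf(X),P_sg(Y)\rangle$ in $s$ gives
$$\mathbb E\langle f(X),g(Y)\rangle-\langle\mathbb Ef,\mathbb Eg\rangle=2\int_0^\infty\mathbb E\langle O\,DP_sf(X),DP_sg(Y)\rangle\,ds.\tag{2.2}$$
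Put $\mathcal G(f)=\big(2\int_0^\infty|DP_sf|^2ds\big)^{1/2}$. Taking $O=\mathrm{id}$ in (2.2) shows that $\|\mathcal G(f)\|_2\le\|f\|_2$. We also need the dimension-free Littlewood–Paley–Stein inequality (see [2]), and we recall its standard proof.

**Lemma 2.2.** *For $2\le p<\infty$ we have $\|\mathcal G(f)\|_p\le C_p\|f\|_p$, with $C_p$ independent of $N$ and $\mathcal K$.*

*Proof.* By Fatou's lemma we may assume that $f$ is smooth and $\mathcal K$ is finite dimensional. Let $(Z_s)$ be the stationary diffusion with generator $L$, and consider the martingale $W_s=P_{u-s}f(Z_s)$, $0\le s\le u$. Since the Ricci curvature is nonnegative, $|DP_{2s}f|^2\le P_s|DP_sf|^2$. Thus for $h\ge0$,
$$\int_0^{2u}\mathbb E\big[h\,|DP_sf|^2\big]ds\le2\int_0^u\mathbb E\big[P_sh\,|DP_sf|^2\big]ds=\mathbb E\big[h(Z_u)\langle W\rangle_u\big].$$
The Burkholder–Davis–Gundy inequality in Hilbert space gives $\|\langle W\rangle_u\|_{p/2}\le C_p'\|f\|_p^2$. Use duality in $h$ and let $u\to\infty$. ∎

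A *spectral field* is a bounded Borel map $A$ from $\mathbb S$ to Hermitian matrices such that $A(x)\perp I,x$ and $A(VxV^*)=VA(x)V^*$ for every unitary $V$. Then $A(x)$ is diagonal in every eigenbasis of $x$. If $f$ is a square integrable spectral statistic, then $DP_sf$ is a spectral field for each $s>0$.

### 2.3. Chebyshev traces

Let $U_0=1$, $U_1=x$ and $U_{a+1}=xU_a-U_{a-1}$. These polynomials are orthonormal for the semicircle law, and $|U_a|\le a+1$ on $[-2,2]$.

We use three standard facts [1]. The norm $\|G\|$ tends to $2$ in probability, it is bounded in every $L^p$, and $\operatorname{Tr}U_a(G)$ is bounded in every $L^p$ for $a\ge1$. By (2.1), all three hold for $X$, and $\|G-X\|=O(1/N)$ in every $L^p$.

For $k\ge3$ put
$$\xi_k=k^{-1/2}\operatorname{Tr}(U_k-U_{k-2})(X),\qquad e_k=k^{-1/2}D\xi_k.$$
Since $(U_k-U_{k-2})'=kU_{k-1}$, we have $e_k=N^{-1/2}q_k(X)$, where
$$q_k(x)=U_{k-1}(x)-\operatorname{tr}U_{k-1}(X)-x\operatorname{tr}\big(XU_{k-1}(X)\big).$$

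Let $H_n$ be the orthonormal Hermite polynomials of the standard Gaussian law. For a finitely supported multi-index $\nu=(\nu_3,\nu_4,\dots)$ write
$$h_\nu=\prod_kH_{\nu_k}(\xi_k),\qquad|\nu|=\sum_kk\nu_k,\qquad c^\nu=\prod_kc_k^{\nu_k},\qquad\hat f(\nu)=\mathbb E[fh_\nu].$$
The multi-index $\nu+1_k$ is obtained by increasing $\nu_k$ by one. The next lemma is a spherical form of Johansson's theorem [11], proved by the dynamical approach of [3].

**Lemma 2.3.** *For fixed indices and fixed $s$, the following hold, with random errors tending to zero in every $L^p$, $p<\infty$.*

1. *$\langle e_k,e_l\rangle=\delta_{kl}+o(1)$ and $L\xi_k=-k\xi_k+o(1)$.*
2. *$\mathbb E[h_\nu h_\mu]\to\delta_{\nu\mu}$ and $P_sh_\nu=e^{-|\nu|s}h_\nu+o(1)$.*
3. *If $\mu=\nu+1_k$, there is a centred function $\psi=\sqrt{k\mu_k}\,h_\mu+o(1)$ such that $\mathbb E[\langle Df,e_k\rangle h_\nu]=\mathbb E[f\psi]$ for every Lipschitz $f$.*

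*Proof.* The first assertion of (1) follows from the orthonormality of the $U_a$. Let $\lambda_i$ be the eigenvalues of $X$ and let $F$ be a polynomial. Writing the Laplacian on traceless Hermitian matrices in polar coordinates gives
$$L\operatorname{Tr}F(X)=\frac1N\sum_{i,j}\frac{F'(\lambda_i)-F'(\lambda_j)}{\lambda_i-\lambda_j}-\Big(1-\frac2{N^2}\Big)\operatorname{Tr}XF'(X)-\frac{\operatorname{Tr}(I+X^2)F''(X)}{N^2},$$
where the terms with $i=j$ are read as $F''(\lambda_i)$.

Take $F'=U_{k-1}$. Its divided difference is $\sum_{a+b=k-2}U_a(x)U_b(y)$. The right side is therefore
$$2\operatorname{Tr}U_{k-2}(X)-\operatorname{Tr}(U_k+U_{k-2})(X)+O(1/N),$$
which proves (1).

The chain rule now gives $Lh_\nu=-|\nu|h_\nu+o(1)$. Hence $\mathbb Eh_\nu\to0$ for $\nu\ne0$, so the $\xi_k$ converge in moments to independent standard Gaussians. This and Duhamel's formula prove (2).

For (3), integration by parts gives $\psi=-k^{-1/2}(h_\nu L\xi_k+\langle Dh_\nu,D\xi_k\rangle)$, which is centred. Apply (1) and the identity $xH_n-H_n'=\sqrt{n+1}\,H_{n+1}$. ∎

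## 3. Away from the trivial permutations, the spectra are coupled only through traces

The main result of the paper is the following.

**Theorem 3.1.** *Let $(\sigma_N)_N$ be symmetric permutations with $\limsup d(\sigma_N)<1$. Equivalently, assume that $\vartheta:=\limsup\theta(\sigma_N)<1$. Then for every $M\ge1$,*
$$\limsup_{N\to\infty}\ \sup_{f,g}\ \Big|\,\mathbb E\big[f(X_N)g(X_N^{\sigma_N})\big]-\sum_{|\nu|<M}c^\nu(\sigma_N)\,\hat f(\nu)\,\hat g(\nu)\Big|\le\vartheta^{M/4},$$
*where the supremum is over all real spectral statistics with $|f|,|g|\le1$.*

By (2.2), we have to understand the inner product of two spectral fields, one evaluated at $X$ and one at $Y$. We treat polynomial fields first, and then fields orthogonal to polynomials.

For a polynomial $\Phi(x,y)$ and a Hermitian matrix $Z$, define an operator $\Phi[Z]$ on $M_N(\mathbb C)$ by letting $x^ay^b$ act as $A\mapsto Z^aAZ^b$. In an eigenbasis of $Z$, with eigenvalues $z_i$, it multiplies the $(i,j)$ entry by $\Phi(z_i,z_j)$. Put $U_{ab}(x,y)=U_a(x)U_b(y)$.

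**Lemma 3.2.** *For any sequence of symmetric permutations, the following limits hold in probability and in $L^1$.*

1. *$\langle Oe_k(X),e_l(Y)\rangle-\delta_{kl}c_k\to0$ for $k,l\ge3$.*
2. *If $\Phi=\sum\phi_{ab}U_{ab}$ is a fixed real symmetric polynomial, then for all $a,b\ge0$,*
$$N^{-2}\operatorname{Tr}\big(O^*\Phi[Y]\,O\,U_{ab}[X]\big)-c_{a+b+2}\,\phi_{ab}\to0.$$
*The trace here is that of an operator on $M_N(\mathbb C)$.*

*Proof.* All the quantities are bounded in $L^2$. We may replace $X,Y$ by $G,G^\sigma$, and $q_k$ by $U_{k-1}$. The resulting polynomials in $G$ have gradients bounded by $C(1+\|G\|+\|G^\sigma\|)^C$. The Gaussian Poincaré inequality shows that their variances are $O(1/N)$, so it suffices to compute expectations.

We use Wick products [10], which satisfy
$$\mathbb E\big[\overline{{:}g_{p_1}\cdots g_{p_m}{:}}\ {:}g_{q_1}\cdots g_{q_{m'}}{:}\big]=\delta_{mm'}N^{-m}\sum_{\pi\in S_m}\prod_s\mathbf 1\{p_s=q_{\pi(s)}\}.\tag{3.1}$$
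The entrywise Wick power ${:}G^a{:}$ is the orthogonal projection of $U_a(G)$ onto the $a$-th Wiener chaos. The term $\pi=\mathrm{id}$ in (3.1) gives $N^{-1}\mathbb E|{:}G^a{:}|^2\ge1$, while $N^{-1}\mathbb E|U_a(G)|^2\to1$. Hence $N^{-1}\mathbb E|U_a(G)-{:}G^a{:}|^2\to0$.

The same argument, with normalization $N^{-2}$, applies to $U_{ab}[G]$. So in both parts we may replace the Chebyshev polynomials by their Wick-ordered leading terms.

For $\pi\in S_n$ put
$$w(\pi)=N^{-n}\big|\{(i,j)\in[N]^n\times[N]^n:\ \sigma(i_s,i_{s+1})=(j_{\pi(s)},j_{\pi(s)+1})\text{ for all }s\in\mathbb Z_n\}\big|.$$
As in [17], only dihedral permutations contribute. Indeed, if $\pi$ is not a symmetry of the $n$-cycle, there are non-adjacent $s,s'$ with $\pi(s')=\pi(s)+1$. The four variables $i_s,i_{s+1},i_{s'},i_{s'+1}$ are then determined by three of the $j$'s. Since $i$ determines $j$, we get $w(\pi)\le1/N$.

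For $n\ge3$, the dihedral permutations fixing $n$ are the identity and $s\mapsto n-s$. Their weights are $t_n(\sigma)$ and $t_n(\top\circ\sigma)$.

In (1), the expectation vanishes by (3.1) unless $k=l$. In that case it equals
$$N^{-1}\sum_p\mathbb E\Big[\overline{[{:}(G^\sigma)^{k-1}{:}]_p}\ [{:}G^{k-1}{:}]_{\sigma(p)}\Big].$$
Expand the two powers as sums over walks, and close the walks by the steps $\top p$ and $\top\sigma(p)=\sigma(\top p)$. We obtain $\sum_{\pi(k)=k}w(\pi)=c_k+O(1/N)$.

For (2), consider the term $U_{a'b'}$ of $\Phi$. Its contribution, without the factor $\phi_{a'b'}$, is
$$N^{-2}\sum_{p,p'}\overline{U_{a'b'}[G^\sigma]_{p,p'}}\ U_{ab}[G]_{\sigma(p),\sigma(p')}.$$
For $p=(x,y)$ and $p'=(x',y')$, the $(p,p')$ entry of the operator $A\mapsto BAC$ is $B_{xx'}C_{y'y}$. Join the two walks in each factor into one closed walk, using the steps $p'$ and $\top p$ in the first factor and their images under $\sigma$ in the second.

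After Wick ordering, the expectation vanishes unless $a+b=a'+b'$. With $n=a+b+2$, it then equals the sum of $w(\pi)$ over those $\pi$ with $\pi(n)=n$ and $\pi(a'+1)=a+1$. This sum is $1$ for $n=2$. For $n\ge3$ it is
$$\delta_{aa'}\delta_{bb'}\,t_n(\sigma)+\delta_{ab'}\delta_{ba'}\,t_n(\top\circ\sigma)+O(1/N).$$
Summing against $\phi_{a'b'}=\phi_{b'a'}$ proves (2). ∎

Write $X=V\Lambda V^*$, where $\Lambda$ is the diagonal matrix of ordered eigenvalues and $V$ is an independent Haar unitary. Let $\Pi_Y$ be the orthogonal projection onto the matrices commuting with $Y$. The next lemma is the step that lets us treat arbitrary statistics.

**Lemma 3.3.** *Assume that $\limsup\theta(\sigma_N)<1$, and let $\varepsilon>0$. There are an integer $m$ and sets $\Omega_N$ with $\mathbb P(\Lambda\in\Omega_N)\to1$ such that*
$$\mathbb E_V\,|\Pi_YO(VAV^*)|^2\le\varepsilon^2|A|^2$$
*for every $\Lambda\in\Omega_N$ and every real diagonal $A$ orthogonal to $I,\Lambda,\dots,\Lambda^{m-1}$.*

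*Proof.* Let
$$\Phi(x,y)=\big(1-(x-y)^2/16\big)^{2n}=\sum\phi_{ab}U_{ab}(x,y),\qquad m=4n+1.$$
Since $\Phi\ge0$ on $\mathbb R^2$ and $\Phi(x,x)=1$, we have $\Pi_Y\le\Phi[Y]$. Positivity also gives $|\phi_{ab}|\le(a+1)(b+1)\phi_{00}$, and $\phi_{00}\to0$ as $n\to\infty$ by dominated convergence.

By Lemma 2.1(1), the $c_k$ decay exponentially in $k$, uniformly for large $N$. We can therefore fix $n$ so that, for large $N$,
$$\sum_{a,b}c_{a+b+2}\,|\phi_{ab}|\,(a+1)(b+1)\le\varepsilon^2/2.\tag{3.2}$$

For any Hermitian matrix $\Lambda$, consider the operator
$$\mathcal M(\Lambda)=\mathbb E_V\big[\operatorname{Ad}_V^*\,O^*\,\Phi[O(V\Lambda V^*)]\,O\operatorname{Ad}_V\big].$$
The function $\operatorname{Tr}(B\cdot\mathcal M(\Lambda)(A))$ is linear in $A$ and in $B$, is a polynomial of degree less than $m$ in $\Lambda$, and is invariant under simultaneous unitary conjugation of its three arguments.

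The first fundamental theorem for matrix invariants [16] states that every invariant polynomial is a linear combination of products of traces of words. Consequently
$$\mathcal M(\Lambda)(A)=r_\Lambda[\Lambda](A)+\sum_{a+b<m}s_{ab}(\Lambda)\operatorname{Tr}(\Lambda^bA)\,\Lambda^a.\tag{3.3}$$
Here $r_\Lambda(x,y)$ is a polynomial of degree less than $m$. Its coefficients and the scalars $s_{ab}(\Lambda)$ are polynomials in the traces of powers of $\Lambda$.

If $A$ is as in the statement, the sum in (3.3) vanishes. Hence
$$\mathbb E_V|\Pi_YO(VAV^*)|^2\le\langle A,\mathcal M(\Lambda)(A)\rangle\le\max_i|r_\Lambda(\lambda_i,\lambda_i)|\;|A|^2.\tag{3.4}$$

The sum in (3.3) also vanishes on off-diagonal matrix units, so $\langle E_{ij},\mathcal M(\Lambda)(E_{ij})\rangle=r_\Lambda(\lambda_i,\lambda_j)$ for $i\ne j$. We use this to identify $r_\Lambda$.

Take the conditional expectation given $\Lambda$ in Lemma 3.2(2), and compute the trace in the basis $(E_{ij})$. The terms with $i=j$ contribute $O(1/N)$ in $L^1$, because $\|\mathcal M(\Lambda)\|\le\mathbb E_V\|\Phi[Y]\|$. We obtain
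$$N^{-2}\sum_{i\ne j}r_\Lambda(\lambda_i,\lambda_j)\,U_{ab}(\lambda_i,\lambda_j)-c_{a+b+2}\phi_{ab}\to0\quad\text{in probability}.$$
The Gram matrix of $(U_{ab})_{a+b<m}$ for the measure $N^{-2}\sum_{i\ne j}\delta_{(\lambda_i,\lambda_j)}$ tends to the identity in probability. Thus the coefficient of $U_{ab}$ in $r_\Lambda$ is $c_{a+b+2}\phi_{ab}+o(1)$ in probability.

By (3.2) and $\|\Lambda\|\to2$, the maximum in (3.4) is at most $\varepsilon^2$ with probability tending to one. ∎

**Lemma 3.4.** *Assume that $\limsup\theta(\sigma_N)<1$, and let $\varepsilon>0$. For every sufficiently large fixed $m$ there are random variables $\zeta_N\ge0$ with $\|\zeta_N\|_2\to0$ such that, for all spectral fields $A$ and $B$,*
$$\mathbb E\Big|\langle OA(X),B(Y)\rangle-\sum_{k=3}^mc_k\,\langle A,e_k\rangle(X)\,\langle B,e_k\rangle(Y)\Big|\le\mathbb E\big[(\varepsilon+\zeta_N)\big(|A(X)|^2+|B(Y)|^2\big)\big].$$

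*Proof.* Take $m$ large enough for Lemma 3.3 to apply to both $(\sigma_N)$ and $(\sigma_N^{-1})$. Write $A=A'+A''$, where $A'$ is the pointwise orthogonal projection onto the span of $e_3,\dots,e_m$. Decompose $B$ in the same way. Both parts are spectral fields, and $A''(X)\perp I,X,\dots,X^{m-1}$. We have
$$\langle OA,B\rangle=\langle OA'',B\rangle+\langle A',O^*B''\rangle+\langle OA',B'\rangle.$$

The matrix $B(Y)$ commutes with $Y$, and $A''(X)=VA''(\Lambda)V^*$. Lemma 3.3 therefore gives
$$\mathbb E|\langle OA'',B\rangle|\le\frac1{2\varepsilon}\mathbb E|\Pi_YOA''|^2+\frac\varepsilon2\mathbb E|B|^2\le\frac\varepsilon2\mathbb E\big[|A|^2+|B|^2\big]+\frac1{2\varepsilon}\mathbb E\big[\mathbf 1_{\Lambda\notin\Omega_N}|A|^2\big].$$
The second term is bounded in the same way, with the roles of $X$ and $Y$ exchanged.

For the third term, consider the bilinear form
$$\langle OA',B'\rangle-\sum_{k=3}^mc_k\langle A',e_k(X)\rangle\langle B',e_k(Y)\rangle$$
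on the two spans. Its norm tends to zero in probability by Lemmas 2.3(1) and 3.2(1). The norm is at most $1+\sum_{k=3}^mc_k|e_k(X)||e_k(Y)|$, which is bounded in $L^4$, so it also tends to zero in $L^2$.

Let $\zeta_N$ be this norm plus $(2\varepsilon)^{-1}$ times the sum of the indicators of the two exceptional events. ∎

*Proof of Theorem 3.1.* We show that the expectation and the series satisfy the same recursion, and that this recursion is a contraction.

Fix a free ultrafilter $\omega$ on the values of $N$, and put $\gamma_k=\lim_\omega c_k(\sigma_N)$. By Lemma 2.1(1), $\gamma_k\le\min\{\vartheta,\vartheta^{k/4}\}$.

Call a sequence $f=(f_N)$ of spectral statistics *admissible* if it takes values in a separable real Hilbert space and is bounded in every $L^p$, $p<\infty$. For admissible $f,g$ with values in the same space $\mathcal K$, put
$$\|f\|_\omega=\lim_\omega\|f_N\|_2,\qquad b_\nu(f,g)=\lim_\omega\langle\hat f_N(\nu),\hat g_N(\nu)\rangle,$$
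$$Q(f,g)=\lim_\omega\mathbb E\langle f_N(X),g_N(Y)\rangle,\qquad S(f,g)=\sum_\nu\gamma^\nu b_\nu(f,g).$$
Lemma 2.3(2) and Bessel's inequality give $\sum_\nu|b_\nu(f,g)|\le\|f\|_\omega\|g\|_\omega$. Hence there is a smallest constant $K\le2$ such that
$$|Q(f,g)-S(f,g)|\le K\|f\|_\omega\|g\|_\omega$$
for all admissible pairs. We claim that $K=0$.

For $k\ge3$ define spectral statistics with values in $L^2(\mathbb R_+;\mathcal K)$ by
$$f_N^{(k)}=\big(\sqrt2\,\langle DP_sf_N,e_k\rangle\big)_{s>0}.$$
Since $|f_N^{(k)}|\le|e_k|\,\mathcal G(f_N)$, Lemma 2.2 shows that $f^{(k)}$ is admissible. Moreover, $\sum_{k=3}^m|f_N^{(k)}|^2$ is at most $\mathcal G(f_N)^2$ times the norm of the Gram matrix of $e_3,\dots,e_m$. By Lemma 2.3(1),
$$\sum_{k\ge3}\|f^{(k)}\|_\omega^2\le\|f\|_\omega^2.\tag{3.5}$$

Apply Lemma 3.4 to each coordinate of $DP_sf_N$ and $DP_sg_N$. Sum over coordinates and integrate in $s$, as in (2.2). The total error is at most
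$$\mathbb E\big[(\varepsilon+\zeta_N)\big(\mathcal G(f_N)(X)^2+\mathcal G(g_N)(Y)^2\big)\big].$$
By Lemma 2.2 with $p=4$, its limit along $\omega$ is at most $\varepsilon(\|f\|_\omega^2+\|g\|_\omega^2)$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives
$$Q(f,g)=b_0(f,g)+\sum_{k\ge3}\gamma_k\,Q(f^{(k)},g^{(k)}).\tag{3.6}$$
The series converges absolutely by (3.5).

Next let $\mu=\nu+1_k$, and take $\psi$ from Lemma 2.3(3). The coefficient of $f_N^{(k)}$ at $\nu$ is the function $s\mapsto\sqrt2\,\mathbb E[f_NP_s\psi]$. The norm
$$\big\|P_s\psi-\sqrt{k\mu_k}\,e^{-|\mu|s}h_\mu\big\|_2$$
tends to zero for each $s$, and it is at most $Ce^{-s/2}$ by the spectral gap. Dominated convergence gives
$$b_\nu(f^{(k)},g^{(k)})=2k\mu_k\int_0^\infty e^{-2|\mu|s}ds\ b_\mu(f,g)=\frac{k\mu_k}{|\mu|}\,b_\mu(f,g).$$
Since $\sum_kk\mu_k=|\mu|$, the form $S$ also satisfies (3.6).

Subtracting the two identities and using (3.5), we get
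$$|Q(f,g)-S(f,g)|\le\vartheta K\sum_k\|f^{(k)}\|_\omega\|g^{(k)}\|_\omega\le\vartheta K\|f\|_\omega\|g\|_\omega.$$
Thus $K\le\vartheta K$, so $K=0$. In other words,
$$Q(f,g)=\sum_\nu\gamma^\nu b_\nu(f,g).\tag{3.7}$$

Finally, choose $f_N,g_N$ attaining the supremum in the theorem up to $1/N$, and choose $\omega$ realizing the upper limit. By (3.7), this upper limit equals $|\sum_{|\nu|\ge M}\gamma^\nu b_\nu(f,g)|$, which is at most $\vartheta^{M/4}$. ∎

**Corollary 3.5.** *There is a sequence $\varepsilon_N\to0$ such that, for every symmetric $\sigma\in\mathcal S([N]^2)$ and all real spectral statistics with $|f|,|g|\le1$,*
$$|\operatorname{Cov}(f(X_N),g(X_N^\sigma))|\le\theta(\sigma)\sqrt{\operatorname{Var}f\,\operatorname{Var}g}+\varepsilon_N.$$
*Moreover, for each fixed $k\ge3$, uniformly over symmetric $\sigma$,*
$$\mathbb E[\xi_k(X_N)\xi_k(X_N^\sigma)]=c_k(\sigma)+o(1).\tag{3.8}$$

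*Proof.* Suppose that the inequality fails by a fixed positive amount along a subsequence. We may assume that $\theta(\sigma_N)\to\vartheta$ along it. The Cauchy–Schwarz inequality forces $\vartheta<1$. Then (3.7), applied to the centred statistics, gives a contradiction, because $\gamma^\nu\le\vartheta$ for $\nu\ne0$.

For (3.8), integration by parts gives
$$-\mathbb E[\xi_k(Y)\,L\xi_k(X)]=k\,\mathbb E\langle Oe_k(X),e_k(Y)\rangle.$$
Apply Lemmas 2.3(1) and 3.2(1), which hold for every sequence of symmetric permutations. ∎

On $\mathbb S$, the statistics $\xi_3$ and $\xi_4$ are affine functions of $\operatorname{Tr}X^3$ and $\operatorname{Tr}X^4$. By (3.8), their truncations show that the constant $\theta(\sigma)$ is asymptotically optimal.

## 4. Asymptotic Independence Relations

We first characterize the independence of whole spectra.

**Theorem 4.1.** *Fix $r\ge2$, and let $\sigma_{1,N},\dots,\sigma_{r,N}$ be symmetric permutations. The following are equivalent.*

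1. *$d(\sigma_{a,N}^{-1}\circ\sigma_{b,N})\to0$ whenever $a\ne b$.*
2. *Uniformly over real spectral statistics with $|f_a|\le1$,*
$$\mathbb E\prod_{a=1}^rf_a(X_N^{\sigma_{a,N}})-\prod_{a=1}^r\mathbb Ef_a(X_N)\longrightarrow0.$$

*Proof.* Put $X_a=X^{\sigma_a}$. Each $X_a$ is uniform on $\mathbb S$, and $X_b=X_a^{\sigma_a^{-1}\circ\sigma_b}$.

Assume (2). Since $\xi_4$ is bounded in every $L^p$, truncation gives $\operatorname{Cov}(\xi_4(X_a),\xi_4(X_b))\to0$. Then (3.8) and Lemma 2.1(2) give (1).

Assume (1), and put $u_a=(P_sf_a)(X_a)$. Integration by parts gives
$$\frac{d}{ds}\mathbb E\prod_au_a=-\sum_{a\ne b}\mathbb E\Big[\langle Du_a,Du_b\rangle\prod_{c\ne a,b}u_c\Big].$$
Since $|u_c|\le1$, the absolute value of the difference in (2) is at most
$$\sum_{a\ne b}\int_0^\infty\mathbb E\big|\langle O_{ab}\,DP_sf_a(X_a),DP_sf_b(X_b)\rangle\big|\,ds,$$
where $O_{ab}$ corresponds to $\sigma_a^{-1}\circ\sigma_b$. By Lemma 2.1, $c_k(\sigma_a^{-1}\circ\sigma_b)\to0$ for every $k\geq 3$. Lemmas 3.4 and 2.2 now bound each integral by $\varepsilon+o(1)$, uniformly in the $f_a$. Since $\varepsilon$ is arbitrary, (2) follows. ∎

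Local statistics need a much weaker assumption. Let $\lambda_1\le\dots\le\lambda_N$ denote the eigenvalues, and let $Z_N$ be a statistic of one of the following types, with deterministic parameters.

- **(a)** $Z_N=K_N(\lambda_{i_N}-a_N)$, where $0<K_N=o(N)$.
- **(b)** $Z_N=K_N\min_{i\in J_N}(\lambda_{i+1}-\lambda_i)$, or the same expression with a maximum, where $K_N>0$ and $\emptyset\ne J_N\subset[N-1]$ are arbitrary.

Type (a) includes edge eigenvalues, with $K_N=N^{2/3}$, and bulk eigenvalues, with $K_N=N/\sqrt{\log N}$. Type (b) includes single gaps and extreme gaps.

**Theorem 4.2.** *Let $(\sigma_N)_N$ be symmetric permutations with $\limsup d(\sigma_N)<1$. Let $Z_N$ be of type (a) or (b), and let $\chi\in C_c^1(\mathbb R)$. Then*
$$\sup_g\big|\operatorname{Cov}\big(\chi(Z_N(G_N)),\,g(G_N^{\sigma_N})\big)\big|\to0,$$
*where $g$ ranges over all real Borel functions of the eigenvalues with $|g|\le1$. In particular,*
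$$\big(N^{2/3}(\lambda_N(G_N)-2),\ N^{2/3}(\lambda_N(G_N^{\sigma_N})-2)\big)$$
*converges in law to a pair of independent GUE Tracy–Widom variables.*

*Proof.* The function $f=\chi(Z_N(X))$ is Lipschitz on $\mathbb S$, and almost everywhere $\langle D\lambda_i,e_k\rangle=N^{-1}q_k(\lambda_i)$. Hence $|\langle Df,e_k\rangle|$ is bounded, in cases (a) and (b) respectively, by
$$\frac{K_N}N\,\|\chi'\|_\infty\sup_{|x|\le\|X\|}|q_k(x)|\qquad\text{and}\qquad\frac1N\,\sup_z|z\chi'(z)|\sup_{|x|\le\|X\|}|q_k'(x)|.$$
Both bounds tend to zero in $L^2$. Lemma 2.3(3) gives $\hat f(\mu)\to0$ for every $\mu\ne0$. Theorem 3.1 with $M\to\infty$ then shows that $\operatorname{Cov}(f(X),g(Y))\to0$, uniformly over spectral statistics with $|g|\le1$.

By (2.1), $\chi(Z_N(G))-f(X)\to0$ in $L^1$. In case (a) this uses $K_N=o(N)$. In case (b) it uses $|\chi(\varrho z)-\chi(z)|\le|\log\varrho|\sup_y|y\chi'(y)|$.

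Conditionally on $(\varrho,\operatorname{tr}G)$, which is independent of $X$, a function of the eigenvalues of $G^\sigma$ is a spectral statistic of $Y$. This proves the first assertion. The second follows from it and from the convergence of each marginal [18]. ∎

## 5. Partial Transposes and Random Permutations

Let $N=bn$ and identify $[N]$ with $[b]\times[n]$. The partial transpose is the symmetric permutation
$$\Gamma\big((p,x),(q,y)\big)=\big((p,y),(q,x)\big).$$

**Theorem 5.1.** *We have $\theta(\Gamma)=c_3(\Gamma)=c_4(\Gamma)=b^{-2}+n^{-2}$. The spectra of $X_N$ and $X_N^\Gamma$ are asymptotically independent in the sense of Theorem 4.1 if and only if $\min\{b,n\}\to\infty$. The conclusions of Theorem 4.2 hold whenever $b,n\ge2$ and $bn\to\infty$.*

*Proof.* A closed walk $((p_s,x_s))_{s\in\mathbb Z_k}$ is counted by $t_k(\Gamma)$ exactly when $x_s=x_{s+2}$ for all $s$. For $k=3$ and for $k=4$, this has probability $n^{-2}$. For $\top\circ\Gamma$ the condition is $p_s=p_{s+2}$, which has probability $b^{-2}$. The remaining assertions follow from Lemma 2.1 and Theorems 4.1 and 4.2. ∎

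For example, when $b=2$ the two spectra remain dependent, and the optimal constant in Corollary 3.5 tends to $1/4$. Their largest eigenvalues are nevertheless asymptotically independent.

Our last result concerns random permutations. In its second part the permuted matrix need not be Hermitian, and $g$ need not be a function of the eigenvalues.

**Theorem 5.2.**

1. *Let $\sigma_{2,N},\dots,\sigma_{r,N}$ be independent uniformly random symmetric permutations, and let $\sigma_{1,N}=\mathrm{id}$. Then the equivalent conditions of Theorem 4.1 hold for almost every realization of these sequences.*
2. *Let $\tau_N$ be uniform on $\mathcal S([N]^2)$ and independent of $G_N$. With the covariance taken over both $G_N$ and $\tau_N$,*
$$\sup_{f,g}\big|\operatorname{Cov}\big(f(X_N),g(G_N^{\tau_N})\big)\big|\to0.$$
*Here $f$ ranges over real spectral statistics and $g$ over all real Borel functions on $M_N(\mathbb C)$, with $|f|,|g|\le1$.*

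*Proof.* A uniform symmetric $\sigma$ induces a uniform permutation of the two-element subsets of $[N]$. If $d(\sigma)\ge5/N$, this induced permutation agrees with that of some trivial permutation on at least $2N$ subsets. A union bound gives
$$\mathbb P\big(d(\sigma)\ge5/N\big)\le\frac{2\cdot N!}{(2N)!}.$$
Each $\sigma_{a,N}^{-1}\circ\sigma_{b,N}$ with $a\neq b$ is uniform among symmetric permutations, so (1) follows from the Borel–Cantelli lemma.

For (2), put $\bar f(X)=\mathbb E_\sigma f(X^\sigma)$, with $\sigma$ uniform among symmetric permutations. Corollary 3.5, Lemma 2.1 and the bound above give
$$\operatorname{Var}\bar f=\mathbb E_\sigma\operatorname{Cov}(f(X),f(X^\sigma))\le\mathbb E_\sigma\theta(\sigma)+\varepsilon_N\to0,$$
uniformly in $f$.

The function $h(G)=\mathbb E_\tau g(G^\tau)$ is invariant under every symmetric permutation, and so is the law of $G$. Therefore
$$|\operatorname{Cov}(f(X),g(G^\tau))|=|\operatorname{Cov}(\bar f(X),h(G))|\le(\operatorname{Var}\bar f)^{1/2}\to0.\qquad∎$$
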